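\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}
\renewcommand{\epsilon}{\varepsilon}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem*{notation}{Notation}

\newcommand{\C}{\mathbb C}
\newcommand{\inv}{^{-1}}

\title[The Asymptotic Union of Disks Theorem]{A Short Proof of the Asymptotic Union of Disks Theorem for the Pseudospectra of Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\lambda$ be an eigenvalue of a complex square matrix, and let $n$ be the size of its largest Jordan block. It is known that, as $\epsilon \to 0$, the component of the $\epsilon$-pseudospectrum containing $\lambda$ lies between two disks about $\lambda$ of radii $(C\epsilon)^{1/n}+o(\epsilon^{1/n})$, with an explicit constant $C$. We give a short proof, including the value of $C$, based on one polynomial division and the continuity of the norm. The argument also applies to bounded operators of finite rank on complex Banach spaces.
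\end{abstract}

\maketitle

\section{Introduction}

Pseudospectra record how far the eigenvalues of a matrix can move under perturbations of a given size, and they are a standard tool in the study of non-normal problems. The basic reference is the book of Trefethen and Embree \cite{TE}.

Gong, Meyerson, Meza, Stoiciu and Ward \cite[Theorem 4.2]{GMMSW} showed that, as $\epsilon \to 0$, the $\epsilon$-pseudospectrum of a complex square matrix is asymptotically a disk near each eigenvalue, and they identified the radius. Here we reprove their theorem in full. A division of the minimal polynomial shows that, near an eigenvalue $\lambda$, the pseudospectrum is \emph{exactly} the set
\[ |z-\lambda|^n < \epsilon\, c(z), \]
where $c$ is continuous, positive and independent of $\epsilon$. Both the inner and the outer disk can be read off from this inequality. We need no eigenvalue perturbation theory, no expansion of the resolvent, and no prior results on the components of pseudospectra. The division identity is classical; what we contribute is its use to shorten the proof.

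Section \ref{sec:pseudo} fixes the notation and reviews the earlier proofs. The new proof consists of Proposition \ref{prop:exact} in Section \ref{sec:minpoly} and the proof of Theorem \ref{thm:disks} in Section \ref{sec:disks}. The rest of Section \ref{sec:disks} treats special cases and the error term, and Section \ref{sec:finiterank} carries the argument over to bounded operators of finite rank.

\section{Pseudospectra} \label{sec:pseudo}

\subsection{Definitions}

For matrices, $\|\cdot\|$ is the operator norm induced by the Euclidean norm. We abbreviate $zI-A$ to $z-A$, and $B(\lambda,r)$ is the open disk with center $\lambda$ and radius $r$.

\begin{defn} \label{def:pseudo}
For $A \in \C^{N\times N}$ with spectrum $\sigma(A)$, and for $\epsilon>0$, put
\[ \sigma_\epsilon(A)=\sigma(A)\cup\{z \notin \sigma(A) : \|(z-A)\inv\|>1/\epsilon\}. \]
This set is the \emph{$\epsilon$-pseudospectrum} of $A$.
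\end{defn}

It is also the union of the spectra $\sigma(A+E)$ over all $\|E\|<\epsilon$ \cite[\S 2]{TE}, but we use only Definition \ref{def:pseudo}.

\begin{notation}
As in \cite{GMMSW}, the connected component of an eigenvalue $\lambda$ in $\sigma_\epsilon(A)$ is denoted by $\sigma_\epsilon(A)\restriction_\lambda$.
\end{notation}

\subsection{The Jordan Form} \label{subsec:jordan}

The radius in \cite{GMMSW} is expressed through the following data, which come from \cite{MBO}. Choose $V$ so that $V\inv AV$ is in upper triangular Jordan form. For $\mu \in \sigma(A)$, let $n_\mu$ be the size of the largest block with eigenvalue $\mu$. Recall \cite[Theorem 3.3.6]{HJ} that the minimal polynomial of $A$ is
\begin{equation} \label{eq:minpoly}
p(z)=\prod_{\mu\in\sigma(A)}(z-\mu)^{n_\mu}.
\end{equation}

Fix $\lambda\in\sigma(A)$, put $n=n_\lambda$, and number the blocks of size $n$ with eigenvalue $\lambda$ from $1$ to $\ell$. Let $x_j$ be the column of $V$ at the first index of block $j$, and let $y_j$ be the row of $V\inv$ at the last index of that block. These are right and left eigenvectors for $\lambda$. Let $X$ have columns $x_1,\dots,x_\ell$ and let $Y$ have rows $y_1,\dots,y_\ell$, so that
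\[ XY=x_1y_1+\dots+x_\ell y_\ell. \]

\subsection{Earlier Proofs} \label{subsec:earlier}

None of the results in this subsection is used later.

The proof in \cite{GMMSW} obtains the inner disk from a theorem of Lidskii \cite{Lidskii}: for fixed $E$, the matrix $A+\epsilon E$ has eigenvalues $\lambda+(\gamma\epsilon)^{1/n}+o(\epsilon^{1/n})$, where $\gamma$ runs over the eigenvalues of $YEX$. This is combined with the result of Moro, Burke and Overton \cite[Theorem 4.2]{MBO} that the largest $|\gamma|$ attainable with $\|E\|\le 1$ is $\|XY\|$. The outer disk is taken from the proof of \cite[Theorem 52.3]{TE}.

The simplest earlier argument that we know, and the closest to ours, is due to Karow \cite{KarowThesis}; see also Burke, Lewis and Overton \cite{BLO}. We describe the version of Papathanasiou and Psarrakos \cite[Theorem 2]{PP}, who extend it to matrix polynomials and state the conclusion in terms of Hausdorff distance. It has four steps.
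\begin{enumerate}
\item General results on pseudospectra provide a small component that isolates $\lambda$ and has $\lambda$ in its interior.
\item The resolvent is written in a Jordan basis, the largest blocks are inverted by geometric series, and all terms of lower order are estimated.
\item The leading term is multiplied out, which gives
\begin{equation} \label{eq:karow}
|z-\lambda|^n\,\|(z-A)\inv\|=\|XY\|+\mathcal O(|z-\lambda|).
\end{equation}
\item This estimate locates the boundary of the component, and one passes from the boundary to the component itself.
\end{enumerate}

Our function $c$ is the continuous extension of the left side of \eqref{eq:karow}, so the idea of studying this quantity belongs to those authors. The saving comes from having a closed formula for it that remains valid at $\lambda$. Step (2) is replaced by a one-line identity with no basis and no remainder terms. Steps (1) and (4) are replaced by testing one disk and one circle, and the isolation of $\lambda$ becomes a consequence of the proof. A version of step (3) remains, but only to translate our constant into the notation of Subsection \ref{subsec:jordan}.

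\section{Pseudospectra and the Minimal Polynomial} \label{sec:minpoly}

Let $p$ be the minimal polynomial of $A$. Since $z-w$ divides $p(z)-p(w)$, we can define a polynomial $g$ in two variables and a matrix polynomial $G$ by
\[ g(z,w)=\frac{p(z)-p(w)}{z-w}, \qquad G(z)=g(z,A). \]
The matrix $G(z)$ is the \emph{reduced adjoint} of $z-A$. It appears, together with identity \eqref{eq:division} below, in Gantmacher \cite[Chapter IV]{Gantmacher}. For a use of the same identity in resolvent estimates, see Szehr \cite{Szehr}.

\begin{prop} \label{prop:exact}
Let $A\in\C^{N\times N}$. Then $G(z)\neq0$ for every $z\in\C$, and for every $\epsilon>0$,
\[ \sigma_\epsilon(A)=\{z\in\C : |p(z)|<\epsilon\,\|G(z)\|\}. \]
\end{prop}

\begin{proof}
For fixed $z$, the polynomial $g(z,\cdot)$ is monic and has smaller degree than $p$, so it does not annihilate $A$. Thus $G(z)\ne0$. Since $p(A)=0$, we have
\begin{equation} \label{eq:division}
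(z-A)G(z)=G(z)(z-A)=p(z)I.
\end{equation}
If $p(z)\neq0$, then $(z-A)\inv=G(z)/p(z)$, and the stated inequality is that of Definition \ref{def:pseudo}. If $p(z)=0$, then $z-A$ is not invertible because $G(z)\ne0$, and $z$ belongs to both sets.
\end{proof}

\section{Asymptotic Union of Disks Theorem} \label{sec:disks}

Fix $\lambda\in\sigma(A)$ and factor the minimal polynomial \eqref{eq:minpoly} as
\begin{equation} \label{eq:factor}
p(z)=(z-\lambda)^n q(z), \qquad q(\lambda)\neq0.
\end{equation}
The following is \cite[Theorem 4.2]{GMMSW}, together with a second formula for the constant.

\begin{thm} \label{thm:disks}
Let $A\in\C^{N\times N}$ and $\lambda\in\sigma(A)$. Take $n$, $X$, $Y$ as in Subsection \ref{subsec:jordan}, and put $C=\|XY\|$. For all sufficiently small $\epsilon>0$, the only eigenvalue of $A$ in $\sigma_\epsilon(A)\restriction_\lambda$ is $\lambda$. As $\epsilon\to0$,
\begin{equation} \label{eq:disks}
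B\big(\lambda,(C\epsilon)^{1/n}+o(\epsilon^{1/n})\big)\subseteq\sigma_\epsilon(A)\restriction_\lambda\;\subseteq B\big(\lambda,(C\epsilon)^{1/n}+o(\epsilon^{1/n})\big).
\end{equation}
Moreover,
\begin{equation} \label{eq:constant}
C=\frac{\|q(A)(A-\lambda)^{n-1}\|}{|q(\lambda)|}.
\end{equation}
\end{thm}

\begin{proof}
On the set where $q\neq0$, which contains $\lambda$, define the continuous function $c(z)=\|G(z)\|/|q(z)|$. By Proposition \ref{prop:exact}, on this set $c$ is positive and
\begin{equation} \label{eq:local}
z\in\sigma_\epsilon(A)\iff|z-\lambda|^n<\epsilon\,c(z).
\end{equation}
Fix $0<a<c(\lambda)<b$, and choose an open disk $D$ centered at $\lambda$ on which $q\ne0$ and $a<c<b$. Let $\epsilon$ be so small that $(b\epsilon)^{1/n}$ is less than the radius of $D$.

\smallskip
\textbf{Lower Bound:}
By \eqref{eq:local}, the disk $|z-\lambda|^n<a\epsilon$ lies in $\sigma_\epsilon(A)$. It is connected and contains $\lambda$, so it lies in $\sigma_\epsilon(A)\restriction_\lambda$.

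\smallskip
\textbf{Upper Bound:}
By \eqref{eq:local}, the circle $|z-\lambda|^n=b\epsilon$ misses $\sigma_\epsilon(A)$. The connected set $\sigma_\epsilon(A)\restriction_\lambda$ contains the center, so it stays inside the circle. In particular it lies in $D$, which contains no eigenvalue other than $\lambda$.

Since $a$ and $b$ may be taken arbitrarily close to $c(\lambda)$, the two bounds prove \eqref{eq:disks} with $c(\lambda)$ in place of $C$.

\smallskip
\textbf{The Constant:}
From \eqref{eq:factor} we get $g(\lambda,w)=q(w)(w-\lambda)^{n-1}$. Hence
\begin{equation} \label{eq:Glambda}
G(\lambda)=q(A)(A-\lambda)^{n-1},
\end{equation}
and $c(\lambda)$ is the right side of \eqref{eq:constant}. It remains to show that $G(\lambda)=q(\lambda)XY$, which we check on the columns of $V$.

For $1\le j\le \ell$, let $v_j$ be the column of $V$ at the last index of block $j$. Because $V\inv V=I$, the matrix $XY$ sends each $v_j$ to $x_j$ and all other columns of $V$ to $0$. On the other hand, $G(\lambda)v_j=q(A)x_j=q(\lambda)x_j$. Every other column is annihilated by one of the two commuting factors in \eqref{eq:Glambda}. If it belongs to $\lambda$, it is among the first $n-1$ vectors of its Jordan chain, and $(A-\lambda)^{n-1}$ annihilates it. If it belongs to $\mu\ne\lambda$, the factor $(A-\mu)^{n_\mu}$ of $q(A)$ does.
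\end{proof}

\textbf{Note:} These disks account for the whole pseudospectrum. Indeed, $|p|/\|G\|$ is continuous, vanishes only on $\sigma(A)$, and tends to infinity with $|z|$ because $\deg G<\deg p$. It therefore has a positive lower bound outside the union of the disks $D$, one chosen for each eigenvalue. For small $\epsilon$, all of $\sigma_\epsilon(A)$ lies in this union, and by \eqref{eq:local} the part in $D$ lies in $B(\lambda,(b\epsilon)^{1/n})$. Thus $\sigma_\epsilon(A)$ lies between two unions of disks centered at the eigenvalues, with radii as in \eqref{eq:disks}.

\medskip

Formula \eqref{eq:constant} involves no eigenvectors. Earlier formulas with this feature were given by Smith \cite{Smith} for simple eigenvalues and by Karow \cite{KarowELA} for eigenvalues of geometric multiplicity one.

\medskip
\textbf{Special Cases:}
\begin{enumerate}
\item \emph{$A$ is diagonalizable.} Then $n=1$ and
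\[ C=\Big\|\prod_{\mu\in\sigma(A)\setminus\{\lambda\}}\frac{A-\mu}{\lambda-\mu}\Big\|. \]
For a $2\times2$ matrix with eigenvalues $\lambda\neq\mu$, this is $\|A-\mu\|/|\lambda-\mu|$.

\item \emph{$\lambda$ is the only eigenvalue of $A$.} Then $q=1$ and $C=\|(A-\lambda)^{n-1}\|$. A non-diagonalizable $2\times2$ matrix has $n=2$ and $C=\|A-\lambda\|$. An $N\times N$ Jordan block has $n=N$ and $C=1$.
\end{enumerate}

\medskip

The equivalence \eqref{eq:local} also gives bounds for a fixed small $\epsilon$. Choose $\rho>0$ so that the closed disk $|z-\lambda|\le\rho$ contains no other eigenvalue. On this disk $\|G\|$ and $|q|$ are Lipschitz and bounded away from zero, so $h=c^{1/n}$ is Lipschitz there. Let $L$ be a Lipschitz constant for $h$ on this disk.

\begin{prop} \label{prop:explicit}
In the setting of Theorem \ref{thm:disks}, with $\rho$ and $L$ as above, suppose that $\epsilon^{1/n}(L+C^{1/n}/\rho)<1$. Then $\sigma_\epsilon(A)\restriction_\lambda$ is star-shaped with respect to $\lambda$, and
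\[ B\Big(\lambda,\frac{(C\epsilon)^{1/n}}{1+L\epsilon^{1/n}}\Big)\subseteq\sigma_\epsilon(A)\restriction_\lambda\;\subseteq B\Big(\lambda,\frac{(C\epsilon)^{1/n}}{1-L\epsilon^{1/n}}\Big). \]
In particular, both error terms in \eqref{eq:disks} can be taken to be $\mathcal O(\epsilon^{2/n})$.
\end{prop}

\begin{proof}
Put $t=\epsilon^{1/n}$ and fix $\omega\in\C$ with $|\omega|=1$. The continuous function $f(r)=r-t\,h(\lambda+r\omega)$ is strictly increasing on $[0,\rho]$, because $tL<1$. Also $f(0)<0$ and $f(\rho)\ge\rho-t(C^{1/n}+L\rho)>0$. So $f$ has a unique zero $r_\omega\in(0,\rho)$. By \eqref{eq:local}, for $0\le r\le\rho$ the point $\lambda+r\omega$ lies in $\sigma_\epsilon(A)$ exactly when $r<r_\omega$.

The part of $\sigma_\epsilon(A)$ in the closed disk is therefore star-shaped and misses the boundary circle, so it equals $\sigma_\epsilon(A)\restriction_\lambda$. Finally,
\[ |r_\omega-tC^{1/n}|=t\,|h(\lambda+r_\omega\omega)-h(\lambda)|\le tL\,r_\omega, \]
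which places $r_\omega$ between the two stated radii.
\end{proof}

The order $\epsilon^{2/n}$ can also be deduced from \eqref{eq:karow}. When every eigenvalue has geometric multiplicity one, the components are even known to be convex for small $\epsilon$ \cite{BLOconvex}.

\section{Finite Rank Operators} \label{sec:finiterank}

Definition \ref{def:pseudo} makes sense for a bounded operator on a Banach space, with the operator norm. Since we used a basis only to recognize $n$ and $XY$, our proof applies to finite rank operators without any reduction to matrices. For Hilbert spaces, the last assertion below is the upper bound in \cite[Theorem 6.1]{GMMSW}.

\begin{thm}
Let $A$ be a bounded operator of finite rank $m$ on a nonzero complex Banach space. Then $A$ has a minimal polynomial $p$ of degree at most $m+1$, whose set of zeros is $\sigma(A)$. For each $\lambda\in\sigma(A)$, the inclusions \eqref{eq:disks} hold as $\epsilon\to0$, with $n$ and $C$ defined by \eqref{eq:factor} and \eqref{eq:constant}. Moreover, there is a constant $K$, depending on $A$, such that for all sufficiently small $\epsilon$,
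\[ \sigma_\epsilon(A)\subseteq\sigma(A)+B\big(0,K\epsilon^{1/(m+1)}\big). \]
\end{thm}

\begin{proof}
Let $\chi$ be the characteristic polynomial of the restriction of $A$ to its range, with $\chi=1$ if $m=0$. The Cayley--Hamilton theorem gives $\chi(A)A=0$, so $p$ exists and $\deg p\le m+1$.

The proof of Proposition \ref{prop:exact} applies word for word, and shows also that $\sigma(A)$ is the set of zeros of $p$. The proof of Theorem \ref{thm:disks} up to and including \eqref{eq:Glambda}, and the Note after it, are likewise unchanged. This gives \eqref{eq:disks}. The last assertion follows from the Note, since $n\le m+1$ implies $\epsilon^{1/n}\le\epsilon^{1/(m+1)}$ for $\epsilon\le1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLOconvex}
J.~V. Burke, A.~S. Lewis and M.~L. Overton, \emph{Convexity and Lipschitz behavior of small pseudospectra}, SIAM J. Matrix Anal. Appl. \textbf{29} (2007), 586--595.

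\bibitem{BLO}
J.~V. Burke, A.~S. Lewis and M.~L. Overton, \emph{Spectral conditioning and pseudospectral growth}, Numer. Math. \textbf{107} (2007), 27--37.

\bibitem{Gantmacher}
F.~R. Gantmacher, \emph{The Theory of Matrices}, Vol.~1, Chelsea, New York, 1959.

\bibitem{GMMSW}
F.~Gong, O.~Meyerson, J.~Meza, M.~Stoiciu and A.~Ward, \emph{Explicit bounds for the pseudospectra of various classes of matrices and operators}, Involve \textbf{9} (2016), no.~3, doi:10.2140/involve.2016.9.517. Theorem numbers refer to arXiv:1505.05931.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.

\bibitem{KarowThesis}
M.~Karow, \emph{Geometry of spectral value sets}, Ph.D. thesis, Universit\"at Bremen, 2003.

\bibitem{KarowELA}
M.~Karow, \emph{Eigenvalue condition numbers and a formula of Burke, Lewis and Overton}, Electron. J. Linear Algebra \textbf{15} (2006), 143--153.

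\bibitem{Lidskii}
V.~B. Lidskii, \emph{Perturbation theory of non-conjugate operators}, USSR Comput. Math. Math. Phys. \textbf{6} (1966), 73--85.

\bibitem{MBO}
J.~Moro, J.~V. Burke and M.~L. Overton, \emph{On the Lidskii--Vishik--Lyusternik perturbation theory for eigenvalues of matrices with arbitrary Jordan structure}, SIAM J. Matrix Anal. Appl. \textbf{18} (1997), 793--817.

\bibitem{PP}
N.~Papathanasiou and P.~Psarrakos, \emph{On condition numbers of polynomial eigenvalue problems with nonsingular leading coefficients}, arXiv:0907.3859.

\bibitem{Smith}
R.~A. Smith, \emph{The condition numbers of the matrix eigenvalue problem}, Numer. Math. \textbf{10} (1967), 232--240.

\bibitem{Szehr}
O.~Szehr, \emph{Eigenvalue estimates for the resolvent of a non-normal matrix}, arXiv:1305.7208.

\bibitem{TE}
L.~N. Trefethen and M.~Embree, \emph{Spectra and Pseudospectra: The Behavior of Nonnormal Matrices and Operators}, Princeton University Press, 2005.

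\end{thebibliography}

\end{document}
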